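# Dynamic ϵ-indicator subset selection for two objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Population-based heuristics solve long sequences of subset selection problems on point sets that change little between calls. We study the exact biobjective problem under insertions and deletions, with at most $N$ points present at any time. For every $0<\alpha\le 1/2$, we give a deterministic data structure with amortized update time $N^{\alpha+o(1)}$ that returns the optimal ϵ-indicator value, for any subset size, in time $N^{1-\alpha+o(1)}$. In particular, the optimal value can be maintained in amortized time $N^{1/2+o(1)}$ per update. Under the Strong Exponential Time Hypothesis, the two exponents cannot both be lowered for any such $\alpha$. Under the same hypothesis, exact biobjective hypervolume subset selection admits no data structure with time $O(N^{1-\delta})$ per operation, for any $\delta>0$.

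*Keywords:* Multiobjective optimization, subset selection, ϵ-indicator, hypervolume, dynamic data structures, conditional lower bounds

## 1. Introduction

Many heuristics for multiobjective optimization alternate between generating solutions and selecting $k$ of them according to a quality indicator. Consecutive selection problems are often almost identical: a steady-state method such as SMS-EMOA [1] generates one new solution per iteration. It is therefore natural to ask how much work can be carried over from one exact selection to the next.

For two objectives, a single selection is well understood. Ponte et al. [2] reduced the ϵ-indicator problem to a sequence of covering problems. Vaz et al. [3] proved this approach correct, made it faster, and asked whether quadratic time is attainable for the ϵ-indicator or the hypervolume. Bringmann et al. [4] answered both questions, with a randomized $O(N\log N)$ algorithm for the ϵ-indicator on $N$ points. The hypervolume problem is a $k$-link path problem with Monge weights [5], for which an $O(N\log N)$ algorithm is now known [6]. Thus both indicators need only near-linear time per call.

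Less is known about changing inputs. Approximate solutions can be maintained for interval covering [7] and for $k$-center problems [8, 9]. Greedy solutions of interval scheduling can be maintained exactly when no interval contains another [10]. In subset selection, however, one update may move the optimal threshold and thereby change every interval. Search methods for the related $k$-center problem on a sorted front are sublinear when $k$ is small; see [11]. We know of no earlier exact method that is sublinear per update for all $k$.

This article gives such a method for the biobjective ϵ-indicator, with amortized time $N^{1/2+o(1)}$ per update and a trade-off between updates and queries (Theorem 4.1). Assuming the Strong Exponential Time Hypothesis (SETH), we show that the trade-off is optimal up to factors $N^{o(1)}$ (Theorem 5.2). Under the same assumption, recomputation from scratch is optimal for the hypervolume up to such factors (Theorem 5.3). Hence, under SETH, repeated exact selection has exponent $1/2$ for one indicator and exponent $1$ for the other.

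Several tools come from earlier work. Accelerating greedy walks by square-root decomposition is folklore. Hitting sets for long paths appear in [12, 13]. Parametric search is due to Megiddo [14], and Schieber [15] used it recursively. The encoding of truth assignments by residues goes back to Stockmeyer and Meyer [16], and the use of SETH for dynamic problems follows [17].

## 2. Notation and the greedy algorithm

Let $A,B\subset\mathbb R^2_{>0}$ be two sets, each consisting of mutually nondominated points, where both objectives are maximized. Each set is ordered by increasing first coordinate, and $<$ denotes this order. For $a\in A$ and $b\in B$, define the *entries*
$$r_1(a,b)=b^1/a^1,\qquad r_2(a,b)=b^2/a^2,$$
and let $\epsilon(a,b)$ be their maximum. For $B\neq\emptyset$ and $1\le k\le |A|$, the optimal value of the ϵ-indicator subset selection problem is
$$\epsilon_k=\min_{\substack{A'\subseteq A\\|A'|=k}}\ \max_{b\in B}\ \min_{a\in A'}\epsilon(a,b).$$
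No dominance relation between $A$ and $B$ is assumed.

In the *dynamic* problem, both sets are initially empty, and $|A|+|B|$ never exceeds a given bound $N$, which we take to be sufficiently large. An *update* inserts or deletes a point of $A$ or $B$, keeping that set nondominated. A *query* gives $k$ and asks for $\epsilon_k$. Arithmetic operations and comparisons have unit cost. If a new point dominates older ones, these are deleted first, which does not affect amortized bounds.

The algorithm uses only two properties of the entries.

- **(M)** The entry $r_1(a,b)$ is nonincreasing in $a$ and nondecreasing in $b$. The entry $r_2(a,b)$ is nondecreasing in $a$ and nonincreasing in $b$.
- **(O)** There is a total order $\prec$ on the disjoint union of $A$ and $B$, extending both orders, such that $a\prec b$ if and only if $r_1(a,b)\ge r_2(a,b)$.

For (O), sort the points $p$ by $p^1/p^2$, placing the point of $A$ first in a tie.

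Add a sentinel $\bot$ before $A$ and a sentinel $\top$ after $B$, and call the results $\bar A$ and $\bar B$. For pairs involving a sentinel, put $r_1=+\infty$ and $r_2=-\infty$. Then (M) still holds. For $\lambda\in\mathbb R$, define
$$G_\lambda(b)=\max\{a\in\bar A: r_2(a,b)\le\lambda\},\qquad G_\lambda(a)=\min\{b\in\bar B:r_1(a,b)>\lambda\}. \tag{1}$$
These are the two moves of the usual greedy covering algorithm [18]: choose a point for the first uncovered reference point, then find the next uncovered one. With $A$ and $B$ in balanced search trees, a move takes $O(\log N)$ time.

The *orbit* of $x$ is the sequence $G^t_\lambda(x)$ for the *times* $t=0,1,2,\dots$. A *path* is a contiguous part of an orbit, for some $\lambda$, with no repeated point.

## 3. Correctness

We first establish the properties of the greedy map on which the data structure relies.

**Proposition 3.1.** *The following statements hold.*

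*(i) The point $G_\lambda^t(x)$ is nondecreasing in $x$ and in $\lambda$. For fixed $x,y,t$, the set $\{\lambda:G^t_\lambda(x)=y\}$ is empty or an interval $[\mu,\mu')$ whose endpoints are entries or infinite.*

*(ii) The points of an orbit at even times form a monotone sequence, and so do those at odd times. A point $z$ that occurs twice satisfies $G_\lambda^2(z)=z$.*

*Proof.* By (M), both maps in (1) are nondecreasing in the point and in $\lambda$. They depend on $\lambda$ only through tests $\mu\le\lambda$ with entries $\mu$. This gives (i). The iterates of the nondecreasing map $G^2_\lambda$ on a totally ordered set form a monotone sequence, which gives (ii). □

**Proposition 3.2.** *Let $b_1$ be the first point of $B$. Then $\epsilon_k\le\lambda$ if and only if $G_\lambda^{2k}(b_1)=\top$. In that case, the points $G_\lambda^{2i+1}(b_1)$, $0\le i<k$, form a subset of $A$ with indicator value at most $\lambda$.*

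*Proof.* Put $z_i=G^{2i}_\lambda(b_1)$ and $c_i=G_\lambda(z_i)$. Since $z_0\le z_1$, both sequences are nondecreasing.

Suppose that $z_k=\top$. Then $c_0\ne\bot$, since otherwise $z_i=b_1$ for all $i$. Every $b\in B$ satisfies $z_i\le b<z_{i+1}$ for some $i<k$. Hence $r_2(c_i,b)\le r_2(c_i,z_i)\le\lambda$ and $r_1(c_i,b)\le\lambda$. If the $c_i$ are not distinct, arbitrary points can be added to reach size $k$.

Suppose now that $\epsilon_k\le\lambda$ and $z_k\neq\top$. By the pigeonhole principle, there are $a\in A$ and $i<j\le k$ with $\epsilon(a,z_i)\le\lambda$ and $\epsilon(a,z_j)\le\lambda$. Then $a\le c_i$, so $G_\lambda(a)\le z_{i+1}\le z_j$. This implies $r_1(a,z_j)>\lambda$, a contradiction. □

An update may change many orbits, for many values of $\lambda$. However, all changed orbits pass through a single point.

**Proposition 3.3.** *Let $G$ and $G'$ be the maps before and after an update. There is a point $w$, present after the update and possibly a sentinel, such that*
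$$G'_\lambda(x)\in\{G_\lambda(x),w\}$$
*for every $\lambda$ and every $x$ present both before and after. For an insertion, $w$ is the inserted point.*

*Proof.* An insertion adds only one candidate in (1). For deletions, note that the candidates in (1) form a prefix of $\bar A$ or a suffix of $\bar B$. If $p\in A$ is deleted, take its predecessor in $\bar A$. If $p\in B$ is deleted, take its successor in $\bar B$. □

## 4. Algorithmic improvements

**Theorem 4.1.** *For every $0<\alpha\le1/2$, dynamic biobjective ϵ-indicator subset selection has a deterministic data structure with amortized update time $N^{\alpha+o(1)}$ and worst-case query time $N^{1-\alpha+o(1)}$. It uses $N^{1+\alpha+o(1)}$ space. After a query, an optimal subset can be listed in $O(k\log N)$ additional time.*

Put $s=\lceil N^\alpha\rceil$ and $\beta=2^{\lceil\sqrt{\log N}\rceil}$. The notation $O^*(\cdot)$ hides factors $\beta^{O(1)}(\log N)^{O(\sqrt{\log N})}$, which are $N^{o(1)}$. The letter $c$ denotes a sufficiently large constant.

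We divide the points into blocks of size $O(s)$ and maintain, within each block, shortcuts along the orbits for all values of $\lambda$ at once. A feasibility test then crosses a block in $O^*(1)$ time, and a recursive search finds the optimal threshold.

### 4.1. Blocks and shortcuts

A *block* is a set of at most $2s$ points that are consecutive in $\prec$. A block that reaches $2s$ points is split into halves. After every $N$ updates, all points are redistributed into at most $\lceil N/s\rceil$ blocks of at most $s$ points. Thus there are always $O(N/s)$ blocks. A new block is built by inserting its points one at a time, so an update causes $O(1)$ block updates in the amortized sense.

Fix a block, and let $V_0$ consist of its points and two sentinels of its own. Let $g_\lambda$ be the map (1) defined on $V_0$ alone. Propositions 3.1 and 3.3 apply to $g_\lambda$. We keep the points of the block, and its $O(s^2)$ entries, in balanced search trees. This costs $O(s\log N)$ per update.

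Let $L$ be the least integer with $\beta^L\ge 2s+2$. Then $L=O(\sqrt{\log N})$ and $\beta^L=O^*(s)$. We maintain *levels* $V_0\supseteq V_1\supseteq\dots\supseteq V_L$ with the following invariants.

- **(I1)** For $j\ge1$, every path of $g$ with at least $\beta$ points of $V_{j-1}$ contains a point of $V_j$.
- **(I2)** $|V_j|\le(c\log N)^j\beta^{L-j}$.

By (I1), a path that avoids $V_j$ has at most $\beta^j-1$ points. Indeed, it has at most $\beta-1$ points of $V_{j-1}$, and these separate it into at most $\beta$ paths to which induction applies.

For $x\in V_j$, the *return time* at level $j$ is the least $t\ge1$ with $g^t_\lambda(x)\in V_j$, or $\infty$ if there is none. A finite return time $t$ is at most $\beta^j$, since the points at times $1,\dots,t-1$ are distinct and avoid $V_j$.

For $j\geq 1$, each $x\in V_j$ stores *records* $(I,t,y)$ at level $j$, where $I$ is an interval of thresholds. Among the records with $\lambda\in I$, the *active* one has the least $t$, with ties resolved in favour of the most recent.

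- **(I3)** If the return time $t$ of $x$ at level $j$ is finite, the active record is of the form $(I,t,g_\lambda^t(x))$. Otherwise, no record of $x$ at that level contains $\lambda$.

Inactive records may be out of date. A collection of records is only extended or discarded as a whole. Segment trees with the logarithmic method [19] therefore give polylogarithmic amortized insertion time, and find the active record in polylogarithmic worst-case time. Level $0$ needs no records. In an empty block, we take $V_j=\emptyset$ for $j\ge1$.

**Proposition 4.2.** *Given $x\in V_0$, $t\geq 0$ and $\lambda$, the point $g_\lambda^t(x)$ can be computed in $O^*(1)$ time.*

*Proof.* While the remaining time is positive, proceed as follows. If the current point $z$ satisfies $g^2_\lambda(z)=z$, answer by parity. Otherwise, take the highest level that contains $z$ and whose return time does not exceed the remaining time, and jump to the return point. Level $0$ always qualifies. By Proposition 3.1(ii), the orbit has no repetition up to the start of any jump.

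Fix $j<L$. Let $t_1$ and $t_2$ be the first and last times in $[0,t]$ at which the orbit lies in $V_{j+1}$. Before $t_1$, all jumps have level at most $j$, so they cannot pass over $t_1$. From $t_1$ until $t_2$, all jumps have level above $j$. By (I1), fewer than $\beta$ jumps of level $j$ start before $t_1$, and fewer than $\beta$ start after $t_2$. At most one starts at $t_2$. If $t_1$ does not exist, there are fewer than $\beta$ such jumps in total.

Finally, at most $|V_L|$ jumps have level $L$. The number of jumps is thus at most $2\beta L+|V_L|=O^*(1)$. □

It follows that any interval
$$I(x,y,t)=\{\lambda:g_\lambda^t(x)=y\}$$
can be computed in $O^*(1)$ time: by Proposition 3.1(i), two binary searches over the entries of the block suffice.

### 4.2. Updates

**Proposition 4.3.** *Invariants (I1)–(I3) can be maintained in $O^*(s)$ amortized time per block update and $O^*(s^2)$ space per block.*

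*Proof.* Let $g$ and $g'$ be the maps before and after the update, and let $w$ be given by Proposition 3.3. We remove the deleted point, if there is one, from all levels and discard its records. We add $w$ to all levels. A path of $g'$ that avoids $w$ is a path of $g$, so (I1) is preserved.

*Records of $w$.* We discard the records of $w$. For each $j\geq1$, each $y\in V_j$ and each $1\le t\le\beta^j$, we give $w$ the record
$$(\{\lambda:(g'_\lambda)^t(w)=y\},\,t,\,y).$$
These records satisfy (I3). To compute their intervals by binary search, we must evaluate the new orbit of $w$. If $(g'_\lambda)^2(w)=w$, this is immediate. Otherwise, the orbit never returns to $w$, and Proposition 3.3 gives
$$(g'_\lambda)^t(w)=g_\lambda^{t-1}(g'_\lambda(w)).$$
The old structure evaluates the right-hand side.

*Records of other points.* For each $j\geq1$, each $x\in V_j\setminus\{w\}$ and each $1\le t\le\beta^j$, we add to $x$ the record $(J(x,t),t,w)$, where
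$$J(x,t)=\{\lambda:g'_\lambda(g^{t-1}_\lambda(x))=w\}.$$
Here $g'_\lambda$ is extended to a deleted point by formula (1). The function in braces is nondecreasing in $\lambda$. Hence $J(x,t)$ is an interval, which is found by binary search over the old and new entries.

To verify (I3), fix $\lambda$. Let $i\ge1$ be the first time at which the new orbit of $x$ is at $w$, and let $t^*$ be the old return time of $x$ at level $j$. Either may be infinite. The two orbits agree before time $i$, so $i$ is also the least $t$ with $\lambda\in J(x,t)$. There are three cases.

- If $t^*<i$, the return is unchanged. Every new record containing $\lambda$ has time at least $i$, so the active record is unchanged too.
- If $i\le t^*$ and $i$ is finite, the new return is to $w$ at time $i$. Then $i\le\beta^j$ by (I1), so the required record has been added. All records containing $\lambda$ have time at least $i$, and the added record wins any tie.
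- If both times are infinite, there is no return and no record contains $\lambda$.

All intervals are computed before the old structure is changed. Their number is $O(\sum_j|V_j|\beta^j)=O^*(s)$, and each takes $O^*(1)$ time.

*Rebuilding.* To preserve (I2), we rebuild level $j\geq 1$ whenever the number of updates of the block is divisible by $\beta^{L-j}$. All higher levels are then due as well, and we treat them in increasing order. Until they are all finished, we retain the valid structure obtained above and use it to compute the intervals $I(x,y,t)$.

For $x\in V_{j-1}$, consider the first $\beta$ visits of its orbit to $V_{j-1}$, including time $0$. If these visits exist and are at distinct points, let $S(x,\lambda)$ be the set of those points. Any $V_j\subseteq V_{j-1}$ that meets every $S(x,\lambda)$ satisfies (I1).

The visits occur before time $\beta^j$. Therefore $S(x,\lambda)$ can change only at an endpoint of some $I(x,y,t)$ with $y\in V_{j-1}$ and $t\le\beta^j$. Over all $x$, this gives
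$$O(|V_{j-1}|^2\beta^j)=O^*(\beta^{2L-j})$$
sets. Each is computed by following $\beta-1$ returns at level $j-1$.

We construct $V_j$ by repeatedly taking a point that meets the largest number of remaining sets. Each choice meets at least a fraction $\beta/|V_{j-1}|$ of them. Hence
$$|V_j|\le 1+O(|V_{j-1}|\log N/\beta).$$
At most $\beta^{L-j}$ points are added before the next rebuilding, so (I2) follows by induction on $j$. The records of level $j$ are replaced by $(I(x,y,t),t,y)$ for $x,y\in V_j$ and $1\le t\le\beta^j$, which gives (I3).

With a priority queue for the greedy choices, rebuilding level $j$ costs $O^*(\beta^{2L-j})$. It happens once in $\beta^{L-j}$ updates, so its amortized cost is $O^*(\beta^L)=O^*(s)$. A point holds at most $(|V_{j}|+O(\beta^{L-j}))\beta^j=O^*(s)$ records at level $j$, which proves the space bound. □

### 4.3. Feasibility step

For $b\in\bar B$, let $f_\lambda(b)=\max\{b,G^2_\lambda(b)\}$. This map is nondecreasing in $b$ and $\lambda$. If $G^2_\lambda(b)\ge b$, then $f^t_\lambda(b)=G^{2t}_\lambda(b)$ for all $t$. Otherwise, $b$ is fixed by $f_\lambda$.

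For $x<y$ in $\bar B$, the *span* of $(x,y)$ is the number of blocks from the block of $x$ to the block of the predecessor of $y$ in $B$, both included.

**Proposition 4.4.** *If $(x,y)$ has span $\rho$ and $t\le N$, one can decide whether $f^t_\lambda(x)\ge y$ in $O^*(\rho)$ time. The procedure accesses $\lambda$ only through tests $\mu\le\lambda$.*

*Proof.* Call a point of $A$ *inner* if its block contains both an earlier and a later point of $A$. Define the inner points of $B$ in the same way. Let $z$ be a point of a block with local map $g_\lambda$. By (M), if either $g_\lambda(z)$ or $G_\lambda(z)$ is an inner point of this block, the two are equal.

We follow the orbit in rounds, stopping when time runs out or when the current point $z$ is at least $y$ or is fixed by $f_\lambda$. In a round, we find the largest $m\geq0$, not exceeding the remaining time, for which $g_\lambda(z),\dots,g_\lambda^{2m}(z)$ are all inner. By Proposition 3.1(ii), it suffices to test the first two and the last two of these points. Binary search and Proposition 4.2 thus find $m$ in $O^*(1)$ time. We move to $g_\lambda^{2m}(z)=f_\lambda^m(z)$. Unless a stopping condition holds, we then make one *direct step* with $f_\lambda$.

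It remains to count the direct steps. Let $z_0<\dots<z_e$ be the distinct iterates of $x$ under $f_\lambda$ that are below $y$, and put $c_i=G_\lambda(z_i)$. For $0<i<e$, we have $c_{i-1}<c_i$ because their images satisfy $z_i<z_{i+1}$. By (1) and (M),
$$r_2(c_i,z_{i-1})>\lambda\ge r_1(c_{i-1},z_{i-1})\ge r_1(c_i,z_{i-1}),$$
$$r_1(c_i,z_{i+1})>\lambda\ge r_2(c_i,z_i)\ge r_2(c_i,z_{i+1}).$$
Hence $z_{i-1}\prec c_i\prec z_{i+1}$ by (O).

If $z_{i-2}$ and $z_{i+2}$ lie in one block, it follows that $c_{i-1},c_i,c_{i+1}$ lie in it too. Then $c_i$ and $z_{i+1}$ are inner, and no direct step starts at $z_i$. So direct steps start only at the first two or the last two points $z_i$ of a block. There are at most $4\rho+1$ rounds. □

### 4.4. Search step

For $x<y$ in $\bar B$, define
$$\theta(x,y,t)=\min\{\lambda:f^t_\lambda(x)\ge y\},$$
with value $+\infty$ if the set is empty. The set is bounded below, since $f_\lambda(x)=x$ when $\lambda$ is below all finite entries.

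**Proposition 4.5.** *For $t\le N$, the value $\theta(x,y,t)$ can be computed in $O^*(N/s)$ time.*

*Proof.* Write $\theta=\theta(x,y,t)$. We recall how parametric search [14] works. Take a procedure that decides whether $\lambda\ge\theta$ using only tests $\mu\le\lambda$. Run it without a value of $\lambda$, answering a test positively exactly when $\mu<\theta$. Each answer needs one application of Proposition 4.4. Let $\mu^-$ be the largest value answered positively and $\mu^+$ the least value answered negatively, with defaults $-\infty$ and $+\infty$. Then $\mu^-<\theta\le\mu^+$. The run is the same for every $\lambda\in[\mu^-,\mu^+)$, so all these values are below $\theta$. Thus $\theta=\mu^+$.

Let $\tau=O^*(1)$ bound the time per block in Proposition 4.4, and let $T_i$ be the time needed to compute $\theta$ when the span is at most $\beta^i$. Applying parametric search to the procedure of Proposition 4.4 itself gives $T_0=O(\tau^2)$.

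For $i\ge1$, we apply it to a procedure with fewer tests. Divide the blocks of the span into at most $\beta$ groups of at most $\beta^{i-1}$ consecutive blocks. At the current point $z<y$, with remaining time $t'>0$, let $y'$ be the smaller of $y$ and the first point of $\bar B$ after the group of $z$. A round has three steps.

1. Find the largest $m\in\{0,\dots,t'\}$ with $\lambda<\theta(z,y',m)$.
2. Find $f^m_\lambda(z)$. It is the largest $v$ with $z<v<y'$ and $\theta(z,v,m)\le\lambda$, or $z$ if there is no such $v$.
3. If $m<t'$, apply $f_\lambda$ once more. This reaches or passes $y'$.

There are at most $\beta$ rounds. With binary search, a round makes $O(\log N)$ tests. Every value of $\theta(\cdot,\cdot,\cdot)$ that it needs has span at most $\beta^{i-1}$ and is computed recursively. Therefore
$$T_i\le c\beta\log N\,(T_{i-1}+\beta^i\tau),$$
and by induction $T_i\le(c\log N)^i\beta^i(T_0+i\beta\tau)$. Take the least $i$ for which $\beta^i$ is at least the number of blocks. Then $i=O(\sqrt{\log N})$ and $\beta^i=O(\beta N/s)$, which gives the bound. □

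*Proof of Theorem 4.1.* The update and space bounds follow from Proposition 4.3. By Proposition 3.2, $\epsilon_k=\theta(b_1,\top,k)$, which Proposition 4.5 computes. Following $2k$ moves of $G_{\epsilon_k}$ lists an optimal subset, completed to size $k$ if necessary. □

## 5. Lower bounds

SETH [20] states that for every $\gamma>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\gamma)\nu})$ time. By the sparsification lemma [21], it is equivalent to the same statement for formulas with at most $C\nu$ clauses, where the constant $C$ may also depend on $\gamma$. In this section, algorithms run on a word RAM with $O(\log N)$-bit words.

### 5.1. Arithmetic progressions

Both reductions start by turning assignments into arithmetic progressions.

**Proposition 5.1.** *Fix $q$ and $C$. For all large $\eta$, there are an odd integer $P=2^{\eta+o(\eta)}$ and an integer $2\le h=2^{o(\eta)}$ with the following property. From a $q$-CNF formula with $2\eta$ variables and at most $C\eta$ clauses, one can compute sets $S_1,\dots,S_h\subseteq\mathbb Z_P$ in time $2^{\eta+o(\eta)}$ such that the formula is satisfiable if and only if some $u,v\in\mathbb Z_P$ satisfy*
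$$u+iv\in S_i\qquad(i=1,\dots,h). \tag{2}$$

*Proof.* Put $\omega=\lceil\eta^{1/3}\rceil$ and divide the variables into $\lceil2\eta/\omega\rceil$ groups of size at most $\omega$. Two groups *conflict* if some clause meets both. Pair nonconflicting groups for as long as possible. The remaining groups conflict pairwise. As there are only $O(\eta)$ conflicting pairs, $O(\sqrt\eta)$ groups remain, and we pair each with an empty group. After adding empty pairs, we have pairs $(X_1,Y_1),\dots,(X_r,Y_r)$, where $r=\eta/\omega+O(\sqrt\eta)$ depends only on $\eta,q,C$.

Let $p_1,\dots,p_r$ be the first $r$ primes above $2^\omega$. For large $\eta$, the prime number theorem places them below $2^{\omega+1}$. Put $P=p_1\cdots p_r=2^{\eta+o(\eta)}$ and $h=2^{q(\omega+1)}$.

A pair $(u,v)$ encodes an assignment: the lowest bits of $u\bmod p_j$ give the values of $X_j$, and those of $(u+v)\bmod p_j$ give the values of $Y_j$. By the Chinese remainder theorem, every assignment is encoded by some pair.

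For each clause, choose an index $i\in\{1,\dots,h\}$ such that $i\equiv0\pmod{p_j}$ whenever the clause meets $X_j$, and $i\equiv1\pmod{p_j}$ whenever it meets $Y_j$. Such an index exists, since there are at most $q$ congruences and their moduli are distinct. The truth value of the clause is then determined by $u+iv$. Let $S_i$ consist of the residues that satisfy all clauses with index $i$. These sets have the required property and are computed in time $hP\eta^{O(1)}$. □

### 5.2. The ϵ-indicator

**Theorem 5.2.** *Assume SETH, and let $0<\delta<\alpha\le1/2$. No data structure for dynamic biobjective ϵ-indicator subset selection has amortized update time $O(N^{\alpha-\delta})$ and amortized query time $O(N^{1-\alpha-\delta})$. This holds even if $A=B$, all queries use the same $k$, and the points are collinear with integer coordinates bounded by a polynomial in $N$.*

*Proof.* Take a $q$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Put $\eta=\lceil\alpha\nu/(1+\alpha)\rceil$ and $Z=2^{\nu-2\eta}$. For each assignment $z\in\{0,\dots,Z-1\}$ of the first $\nu-2\eta$ variables, apply Proposition 5.1 to the remaining formula. This gives sets $S^z_1,\dots,S_h^z$, with the same $P$ and $h$ for all $z$.

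*Points on a line.* We describe a point by an integer position $x$. Let $X$ bound the absolute values of all positions used, put $M=6X^2$, and represent $x$ by $(M+x,M-x)$. If $a$ and $b$ have positions $x$ and $y$, then $M(r_1(a,b)-1)$ differs from $y-x$ by at most $2X^2/(M-X)<1/2$. The same holds for $M(r_2(a,b)-1)$ and $x-y$.

For an integer $R$, take $\lambda=1+(R+1/2)/M$. The greedy algorithm then alternates two moves. From an uncovered position $y$, it goes to the last position at most $y+R$. From a selected position $x$, it goes to the first position above $x+R$.

*The permanent points.* Put
$$W=2(2h+1)P+1,\qquad o_z=(2h+2)Wz,\qquad D=(2h+2)WZ.$$
An integer $j$ is called a *cell* and has three *lanes* $\sigma\in\{0,1,2\}$. Lane $\sigma$ has position $10j+2\sigma$ if $j$ is even, and $10j+2\sigma-1$ if $j$ is odd. We insert all lanes of the cells $0,\dots,D-1$, with the following exceptions for each $z$. Below, $0\le y<(2h+1)P$.

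- **(a)** Lane $0$ is omitted from the even cells $o_z+2u$, for $0\le u<P$.
- **(b)** For $1\le i\le h$, lane $1$ is omitted from the odd cell $o_z+(2i-1)W+2y$ if $y\bmod P\notin S_i^z$.
- **(c)** Lane $1$ is omitted from the even cells $o_z+2hW+2y$.

These ranges of cells are disjoint, because $2y<W$.

Let $0\le v<P$, $\ell=W+2v$ and $R=10\ell$. Note that $\ell$ is odd and $\ell<2W$. Consider a greedy walk whose uncovered points lie in even cells. Each move advances by $\ell$ cells. The walk keeps its lane if that lane is present. Otherwise, it moves up one lane in an even cell and down one lane in an odd cell. In particular, it never leaves lane $2$.

A walk in lane $0$ changes lane only at a cell $o_z+2u$ of type (a), where it enters lane $1$. After $t\le 2h$ further moves, it is in cell $o_z+tW+2(u+tv)$. By (b) and (c), it reaches lane $2$ at $t=2h$ if
$$(u+(2i-1)v)\bmod P\in S_i^z\qquad(i=1,\dots,h), \tag{3}$$
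and it is back in lane $0$ otherwise. Since $P$ is odd, $(u,v)\mapsto(u-v,2v)$ is a bijection of $\mathbb Z_P^2$. By (2), the formula is therefore satisfiable if and only if (3) holds for some $z,u,v$.

*The tests.* We make one test for each $v$ and each even $j_0$ with $0\le j_0<2\ell$. Let $e$ be the least integer with $e\ge D$ and $e\equiv j_0\pmod{2\ell}$. For the duration of the test, we insert whichever of the following positions are absent:
$$10(j_0-2\ell)-1,\quad 10(j_0-\ell)-1,\quad 10(e-\ell)-1,\quad 10(e-\ell)+3,\quad 10e.$$
The first of these is the leftmost position, and the last is the rightmost.

The walk first selects lane $0$ of cell $j_0-\ell$ and then visits cells $j_0,j_0+\ell,\dots$. At cell $e-2\ell$, it is in lane $0$ or $2$, because every stay in lane $1$ ends by an even cell below $D$. It next selects the same lane of cell $e-\ell$. This is its selection number
$$\kappa=(e-j_0)/(2\ell)+1.$$
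That point covers position $10e$ if and only if it is in lane $2$. By Proposition 3.2, $\kappa$ points thus suffice if and only if (3) holds for some $z,u$ with $o_z+2u\equiv j_0\pmod{2\ell}$. Hence some test succeeds if and only if the formula is satisfiable.

To use a single subset size, let $k$ be the largest $\kappa$. During a test, also keep the positions $-100Wi$ for $1\le i\le k-\kappa$. Each is farther than $R$ from every other position, so the test succeeds if and only if $\epsilon_k\le\lambda$. Performing the tests in order of $\kappa$ takes only $O(k)$ updates of these extra points.

*Running time.* We may take $N=\Theta(D)=2^{\nu/(1+\alpha)+o(\nu)}$, and all coordinates are polynomial in $N$. There are at most $2WP=N^{2\alpha+o(1)}$ tests. As $2\alpha\le1$, the number of updates and the construction time are both $N^{1+o(1)}$. The assumed data structure decides satisfiability in time
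$$N^{1+\alpha-\delta+o(1)}=2^{(1-\delta/(1+\alpha)+o(1))\nu}.$$
The saving in the exponent does not depend on $q$ or on the clause density, which contradicts SETH. □

### 5.3. The hypervolume

The hypervolume $H(A')$ is the area of the union of the rectangles $[0,a^1]\times[0,a^2]$ with $a\in A'$. In the dynamic problem, updates change the nondominated set $A$, and a query asks for the largest hypervolume of a $k$-element subset.

**Theorem 5.3.** *Assume SETH, and let $0<\delta<1$. No data structure for dynamic biobjective hypervolume subset selection has amortized update and query time $O(N^{1-\delta})$. This holds even if all queries use the same $k=N^{o(1)}$ and the coordinates are integers bounded by a polynomial in $N$.*

*Proof.* Apply Proposition 5.1 to a $q$-CNF formula with $2\eta$ variables and $O(\eta)$ clauses. We may assume that no $S_i$ is empty. Put
$$X=(h+1)P,\qquad\Gamma=12X^3,\qquad T=(h+3)\Gamma,\qquad k=h+2.$$
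A point in *layer* $i$ with *offset* $\xi$ is $(x,T-x)$, where $x=(i+1)\Gamma+\xi$. For $1\le i\le h$, layer $i$ contains the integer offsets $0\le\xi<X$ with $\xi\bmod P\in S_i$. In layers $1$ and $h$, we raise the second coordinate by $\xi^2/(2\Gamma)$. This is less than $1$, so the points remain nondominated.

We make one test for each $0\le v<P$. In this test, layer $0$ has the single offset $-v$ and layer $h+1$ has the single offset $v$.

The first coordinates of $k$ selected points cut $[0,T]$ into $h+3$ gaps. Write their lengths as $\Gamma+d_j$, so that $\sum_jd_j=0$. Without the raising, twice the hypervolume is
$$T^2-\sum_j(\Gamma+d_j)^2=K-\sum_jd_j^2,\qquad K=(h+2)(h+3)\Gamma^2.$$
Raising a selected point increases the hypervolume by the amount raised times the gap on its left.

If two selected points share a layer, some gap is shorter than $X$. Then
$$2H-K\le-(\Gamma-X)^2+(h+3)X^2<(h-5)v^2-1.$$

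Otherwise, one point is selected in each layer. Let $\xi_i$ be its offset in layer $i$. We obtain
$$
\begin{aligned}
2H-K&=-2v^2-(\xi_1+v)^2-(v-\xi_h)^2-\sum_{i=2}^h(\xi_i-\xi_{i-1})^2+\xi_1^2+\xi_h^2+E\\
&=(h-5)v^2-\sum_{i=2}^h(\xi_i-\xi_{i-1}-v)^2+E,
\end{aligned}
$$
where
$$|E|=\frac{|\xi_1^2(\xi_1+v)+\xi_h^2(\xi_h-\xi_{h-1})|}{\Gamma}\le\frac{3X^3}{\Gamma}=\frac14.$$
Thus the optimum satisfies $2H>K+(h-5)v^2-1/2$ if and only if layers $1,\dots,h$ contain offsets in arithmetic progression with difference $v$. Such offsets give a solution of (2). Conversely, a solution with $0\le u,v<P$ gives the offsets $u+iv<X$.

Multiplying all second coordinates by $2\Gamma$ makes them integers. With $N=hX+2=2^{\eta+o(\eta)}$, the reduction uses $O(N)$ updates and $P$ queries, and $k=N^{o(1)}$. The assumed data structure decides the formula in time $2^{(2-\delta+o(1))\eta}$, which contradicts SETH. □

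### 5.4. Discussion

Table 1 compares the two indicators when the exact optimal value is required after every update.

| Indicator | Recomputation | Amortized upper bound | Lower bound under SETH |
|---|---|---|---|
| ϵ-indicator | $O(N\log N)$, randomized [4] | $N^{1/2+o(1)}$ | $N^{1/2-o(1)}$ |
| Hypervolume | $O(N\log N)$ [5, 6] | $O(N\log N)$, by recomputation | $N^{1-o(1)}$ |

Table 1: Time per update for two objectives and unrestricted $k$

Both reductions fix their operations in advance. By independent repetition, they also apply to randomized data structures with bounded error, provided that SETH is assumed for randomized algorithms. They do not exclude faster approximate selection. It remains open whether the update bound of Theorem 4.1 can be achieved in the worst case, or with near-linear space.

## 6. Extensions

In the *discrete $k$-center problem on a Pareto front* [11], one selects $k$ points of a planar nondominated set so as to minimize the largest Euclidean distance from a point of the set to the selection. The discrete $k$-center problem on a line is a special case.

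**Proposition 6.1.** *The bounds of Theorem 4.1 hold for the dynamic discrete $k$-center problem on a planar Pareto front. Under SETH, the lower bound of Theorem 5.2 holds for it as well, even on a line.*

*Proof.* Let $A$ and $B$ be copies of the front. Let $r_1(a,b)$ be the squared distance between $a$ and $b$, with a negative sign if $b$ lies before $a$, and put $r_2=-r_1$. Then $\max\{r_1,r_2\}$ is the squared distance. Property (M) holds because distances grow as one moves away along a front. Property (O) holds for the order of the front, with each point of $A$ placed just before its copy in $B$. Sections 3 and 4 use no other property of the entries.

For the lower bound, each test in the proof of Theorem 5.2 asks whether $k$ of the given positions cover all positions within radius $R$. □

For three or more objectives, exact ϵ-indicator subset selection is already NP-hard in the static case [18]. Unless P = NP, no data structure for it has polynomial update and query times.
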